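# Polynomial-Time Global Solution of a Class of Random Linear Fractional Programs with Many Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $p$ linear ratios over a polytope with $n$ variables and $m$ constraints. The ratios have equal constant terms and independent random coefficients, for instance uniform on $[0,1]$. The polytope is arbitrary, provided it is well scaled and independent of the ratios. This covers a standard family of test problems. We prove that once $p$ exceeds a constant and $\ln^6((n+1)(m+1))$, the problem has, with high probability, exactly one KKT point, and $O(\log(p/\varepsilon))$ linear and convex quadratic programs find an $\varepsilon$-optimal solution. A deterministic test then proves global optimality. It takes polynomial time if $p$ is at least a fixed power of $mn$, and quasi-polynomial time otherwise. In contrast, for $C\ln n\le p\le n$, branch-and-bound on output-space rectangles with termwise convex relaxations needs $\exp(\Omega(\sqrt{p\ln n}))$ nodes with high probability.

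## 1. Introduction

We study the problem

$$
(\mathrm{LFP})\qquad f^*=\min_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^p\frac{1+c_i^Tx}{1+e_i^Tx},\qquad X=\{x\in\mathbb R^n: Ax\le\mathbf 1,\ x\ge0\},
$$

where $\mathbf 1$ is the vector of ones. We make two assumptions.

**(H1)** $A$ is a fixed $m\times n$ matrix. For some $R\ge1$, its entries satisfy $|A_{lj}|\le R$, and $\mathbf 1^Tx\le R$ on $X$.

**(H2)** The entries of all $c_i$ and $e_i$ are independent. They have a common log-concave density on $[0,1]$ that is symmetric about $1/2$, such as the uniform density.

Constants denoted by $C$, and those hidden in $O(\cdot)$, depend only on $R$ and this density. The value of $C$ may change from line to line.

A single linear ratio can be minimized by linear programming [1], while two ratios already give an NP-hard problem [2]. Most global methods therefore use branch-and-bound in an output space whose dimension is proportional to $p$ [3–7]. Approximation schemes are known for fixed $p$ [7–9], but their bounds are exponential in $p$.

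Huang, Gao, Zhang, and Liu [3] branch on the denominators alone. They test their method on a random family from [7], which is of the form (LFP) after scaling. For $(m,n)=(100,1000)$ and $p=2,\dots,6$, they report about $15$, $80$, $460$, $1908$, and $4874$ iterations. They recommend the method for $p\ll n$. This leaves a basic question: does the growth in $p$ come from the problems or from the method?

The problems are far from convex. The Hessian of $y/z$ is indefinite, so for $n\ge2p$ the Hessian of $f$ almost surely has $p$ negative eigenvalues at every point. Nevertheless, we show that for large $p$ the growth comes from the method. Put $L=\ln((n+1)(m+1))$. Under (H1) and (H2), the following hold with high probability.

1. If $p\ge\max\{C,L^6\}$, then (LFP) has exactly one KKT point. It is solved to tolerance $\varepsilon$ by $O(\log(p/\varepsilon))$ linear and convex quadratic programs (Theorem 4).
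2. In the same range, a test that is valid for all data proves global optimality in $p^{O(1)}(n+1)^{O(1+(L/\ln p)^2)}$ operations. This is polynomial when $p\ge(mn)^a$ for a fixed $a>0$ (Theorem 4).
3. If $C\ln n\le p\le n$ and $\varepsilon\le1$, then branch-and-bound on output-space rectangles with termwise convex relaxations needs $\exp(\sqrt{p\ln n}/C)$ nodes. If also $p\le\sqrt n$, the algorithm of [3] needs $\exp(p/C)$ nodes (Theorem 5).

We know of no earlier polynomial bound for these instances when $p$ grows as a power of $n$. We count exact solutions of convex subproblems and real arithmetic operations. The constants are large, so the results are asymptotic.

Average-case results exist for other nonconvex problems, including low-rank quasi-concave minimization [10], binary programs with few constraints [11], and standard quadratic programs [12, 13]. The closest work to ours is in statistics. Loh and Wainwright [14] use restricted strong convexity to show that all stationary points of a penalized nonconvex risk lie near the population minimizer. Mei, Bai, and Montanari [15] prove uniqueness for certain such risks with an $\ell_1$ penalty. We borrow restricted strong convexity from this literature.

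Our problem has no penalty that forces sparsity, and its constraints are arbitrary within (H1). The main new step, Lemma 4, shows that only few reduced costs are small, simultaneously at all feasible points and for all optimal multipliers. Its proof uses Maurey's sampling method [16], and the count of near-ties is in the spirit of the knapsack core analysis of Beier and Vöcking [17]. Bounding a matrix through its small submatrices is familiar from restricted isometries [18].

Section 2 gives an equivalent problem. Section 3 develops the bounds, the optimality test, and the algorithm. Section 4 analyzes random problems, and Section 5 concludes.

## 2. An Equivalent Problem

Put $\alpha_i=2c_i-\mathbf 1$ and $\gamma_i=2e_i-\mathbf 1$. Their entries are symmetric random variables in $[-1,1]$, with variance denoted by $\sigma^2$. Let $Y$ and $Z$ be the matrices with rows $\alpha_i^T$ and $\gamma_i^T$. Set

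$$
\theta=\frac R{R+2},\qquad \kappa=1-\theta,\qquad B=2A+\mathbf 1\mathbf 1^T,\qquad S=\{u\ge0:\mathbf 1^Tu\le\theta\}.
$$

A transformation of Charnes–Cooper type gives

$$
(\mathrm{EP})\qquad \min_{u\in U} F(u),\qquad F(u)=\sum_{i=1}^p\frac{1+\alpha_i^Tu}{1+\gamma_i^Tu},\qquad U=\{u\ge0:Bu\le\mathbf 1\}.
$$

**Theorem 1.** *The map $x\mapsto u=x/(2+\mathbf 1^Tx)$ is a bijection from $X$ onto $U$, and $U\subseteq S$. It preserves objective values and KKT points.*

*Proof.* The map sends the nonnegative orthant onto $\{u\ge0:\mathbf 1^Tu<1\}$, with inverse $x=2u/(1-\mathbf 1^Tu)$. It turns $Ax\le\mathbf 1$ into $Bu\le\mathbf 1$.

Suppose $U$ had a point with $\mathbf 1^Tu\ge1$. Since $U$ is convex and contains $0$, it would have one with $\mathbf 1^Tu=1$. Then $Au\le0$, contradicting the boundedness of $X$. So the map is onto $U$, and $\mathbf 1^Tx\le R$ gives $U\subseteq S$.

We have $1+c_i^Tx=(1+\mathbf 1^Tx/2)(1+\alpha_i^Tu)$, and likewise for the denominators. Hence $f(x)=F(u)$. Finally, the map is a diffeomorphism that sends segments to segments, so it preserves the absence of feasible descent directions. □

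On $S$, all numerators and denominators of $F$ lie in $[\kappa,2]$. We write

$$
t_i(u)=\frac1{1+\gamma_i^Tu},\qquad r_i(u)=(1+\alpha_i^Tu)\,t_i(u).
$$

An *$s$-sample* $\hat u$ of $u\in S$ is the average of $s$ independent random vectors. Each equals $\theta$ times the $j$th coordinate vector with probability $u_j/\theta$, and is zero with the remaining probability. Thus $\mathbb E\hat u=u$, and $\hat u$ has at most $s$ nonzero coordinates. All $s$-samples lie in a fixed grid $S_s\subset S$ with at most $(n+1)^s$ points.

## 3. The Algorithm and Its Optimality Test

The results of this section hold under (H1) for all $c_i,e_i\in[0,1]^n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 3.1. Bounding

Put $s_0=\lceil32/\kappa^5\rceil$ and $\lambda=\kappa\sigma^2p/16$. Let $\mathcal E$ be the family of matrices

$$
Y^TY-p\sigma^2I,\qquad Z^TZ-p\sigma^2I,\qquad Y^T\operatorname{diag}\big(t_i(\hat u)t_i(\hat v)\big)Z\quad(\hat u,\hat v\in S_{s_0}).
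$$

Define

$$
\eta(h)=\max_{E\in\mathcal E}|h^TEh|,\qquad P(h)=\|Yh\|^2+\|Zh\|^2,\qquad D(v,u)=F(v)-F(u)-\nabla F(u)^T(v-u).
$$

By definition,

$$
P(h)\le2p\sigma^2\|h\|^2+2\eta(h).\tag{1}
$$

**Lemma 1.** *For $u,v\in S$ and $h=v-u$,*

$$
\lambda\|h\|^2-2\eta(h)\le D(v,u)\le3\kappa^{-3}P(h).\tag{2}
$$

*Proof.* Direct calculation gives

$$
D(v,u)=\sum_i t_i(u)t_i(v)\big[r_i(u)(\gamma_i^Th)^2-(\alpha_i^Th)(\gamma_i^Th)\big].
$$

Here $\kappa/8\le t_i(u)t_i(v)r_i(u)\le2\kappa^{-3}$ and $t_i\le1/\kappa$. The upper bound follows.

Let $\hat u,\hat v$ be independent $s_0$-samples of $u,v$. The variance of $\gamma_i^T\hat u$ is at most $1/s_0$, so Taylor's formula gives $|\mathbb Et_i(\hat u)-t_i(u)|\le\kappa^{-3}/s_0$. Hence

$$
|\mathbb E[t_i(\hat u)t_i(\hat v)]-t_i(u)t_i(v)|\le2\kappa^{-4}/s_0\le\kappa/16.
$$

Replacing the weights of the mixed terms by these expectations gives

$$
D(v,u)\ge\frac\kappa8\|Zh\|^2-\eta(h)-\frac\kappa{32}P(h).
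$$

Now use $\|Zh\|^2\ge p\sigma^2\|h\|^2-\eta(h)$ and (1). □

### 3.2. The Optimality Test

For $u\in U$, consider the linear program

$$
(\mathrm{LP}_u)\qquad\min_{v\in U}\nabla F(u)^Tv.
$$

Let $\mu\ge0$ be an optimal multiplier for $Bv\le\mathbf 1$. The reduced costs are $\rho=\nabla F(u)+B^T\mu\ge0$, and the optimal value is $-\mathbf 1^T\mu$. For $v\in U$, put

$$
\ell(v)=\nabla F(u)^Tv+\mathbf 1^T\mu=\rho^Tv+\mu^T(\mathbf 1-Bv)\ge\rho^Tv\ge0.\tag{3}
$$

The number $\operatorname{gap}(u)=\ell(u)$ vanishes exactly when $u$ is a KKT point.

For an integer $k\ge1$, let $\nu_k$ be the largest norm of a submatrix of a member of $\mathcal E$ with at most $k$ rows and at most $k$ columns. The test at $(u,\mu)$ has three steps.

(i) Compute $\nu\in[\nu_k,2\nu_k]$, and put $\omega=4\nu/k+64\nu^2/(k\lambda)$.

(ii) Put $J=\{j:\rho_j<8\omega\}$. Compute an upper bound $\beta$ for $\max_{E\in\mathcal E}\|E_{JJ}\|$ that is accurate within a factor of two.

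(iii) Accept if

$$
\beta+2\nu\big(1+\sqrt{|J|/k}\big)\le\lambda/8.\tag{4}
$$

The test takes $p^{O(1)}(n+1)^{O(k)}$ operations.

**Theorem 2.** *If the test accepts $(u,\mu)$, then every $v\in U$ satisfies*

$$
2\eta(v-u)\le\frac\lambda2\|v-u\|^2+\frac{\ell(u)+\ell(v)}4,\tag{5}
$$

$$
F(v)\ge F(u)+\frac34\ell(v)-\frac54\ell(u)+\frac\lambda2\|v-u\|^2.\tag{6}
$$

*In particular, $f^*\ge F(u)-\frac54\operatorname{gap}(u)$.*

*Proof.* Sort the coordinates of a vector $a$ by decreasing absolute value and split them into blocks of size $k$. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. So for $E\in\mathcal E$ and all vectors $a,b$,

$$
|a^TEb|\le\nu\big(\|a\|+\|a\|_1/\sqrt k\big)\big(\|b\|+\|b\|_1/\sqrt k\big).
$$

Write $h=v-u=h_J+h'$, with $h_J$ supported in $J$ and $h'$ outside $J$. Then

$$
h^TEh=h_J^TEh_J+h'^TEh+h_J^TEh'.
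$$

Using both $\|h\|_1\le\sqrt{|J|}\,\|h\|+\|h'\|_1$ and $\|h\|_1\le2$, we obtain

$$
\begin{aligned}
\eta(h)&\le\beta\|h\|^2+2\nu\big(\|h\|+\|h\|_1/\sqrt k\big)\big(\|h\|+\|h'\|_1/\sqrt k\big)\\
&\le\Big[\beta+2\nu\big(1+\sqrt{|J|/k}\big)\Big]\|h\|^2+\frac{4\nu}{\sqrt k}\|h\|\,\|h'\|_1+\frac{4\nu}k\|h'\|_1.
\end{aligned}
$$

The middle term is at most $\lambda\|h\|^2/8+32\nu^2\|h'\|_1^2/(k\lambda)$. With (4) and $\|h'\|_1\le2$, this gives

$$
\eta(h)\le\frac\lambda4\|h\|^2+\omega\|h'\|_1.
$$

By the definition of $J$ and (3), $8\omega\|h'\|_1\le\rho^Tu+\rho^Tv\le\ell(u)+\ell(v)$. This proves (5). Since $\nabla F(u)^Th=\ell(v)-\ell(u)$, inequality (6) follows from (2) and (5). □

### 3.3. The Algorithm

**Step 0 (initialization).** Choose $\varepsilon\in(0,1)$ and $k\ge1$. Set $u=0$.

**Step 1 (termination).** Solve $(\mathrm{LP}_u)$. If $\operatorname{gap}(u)\le4\varepsilon/5$, go to Step 3.

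**Step 2 (descent).** Replace $u$ by a solution of the convex quadratic program

$$
\min_{v\in U}\ \nabla F(u)^T(v-u)+3\kappa^{-3}P(v-u),\tag{7}
$$

and return to Step 1.

**Step 3 (certification).** Run the test at $(u,\mu)$. Return $x=2u/(1-\mathbf 1^Tu)$, marked *certified* if the test accepts.

### 3.4. Convergence

**Theorem 3.** *The algorithm terminates, and a certified output satisfies $f(x)\le f^*+\varepsilon$. Suppose the test accepts every $u\in U$ with every optimal multiplier. Then (LFP) has exactly one KKT point, and the algorithm returns a certified output within $C\ln(2p/\varepsilon)$ iterations.*

*Proof.* Let $u^+$ solve (7). By (2), $F(u^+)-F(u)$ is at most the optimal value of (7). Moving from $u$ toward a solution of $(\mathrm{LP}_u)$, and using $P(v-u)\le8p$, we get

$$
F(u^+)-F(u)\le-\tau\operatorname{gap}(u)+24\kappa^{-3}p\tau^2\qquad(0\le\tau\le1).\tag{8}
$$

So each execution of Step 2 decreases $F$ by at least a fixed positive amount, and the algorithm terminates. Theorem 2 shows that a certified output is $\varepsilon$-optimal.

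Now assume the test always accepts. At a KKT point $\ell(u)=0$, so (6) shows that this point is the unique global minimizer $u^*$. Let $\ell^*$ be the function (3) formed at $u^*$. For $u\in U$, put $h=u^*-u$ and $\Delta=F(u)-f^*$. Inequalities (5) and (6) at $u^*$ give

$$
2\eta(h)\le\frac\lambda2\|h\|^2+\frac14\ell^*(u),\qquad \Delta\ge\frac34\ell^*(u)+\frac\lambda2\|h\|^2.
$$

By (2), $D(u^*,u)\ge-\ell^*(u)/4\ge-\Delta/3$. Together with (1), this yields

$$
\nabla F(u)^Th=-\Delta-D(u^*,u)\le-\frac23\Delta,\qquad P(h)\le\frac{65}\kappa\Delta.
$$

Take $v=u+\tau h$ in (7), with $\tau=\kappa^4/585$. Then

$$
F(u^+)-f^*\le(1-\kappa^4/1755)\,\Delta.
$$

Initially $\Delta\le F(0)=p$. Taking $\tau=\sqrt{\Delta/p}$ in (8) shows that $\operatorname{gap}(u)\le C\sqrt{p\Delta}$. The iteration bound follows. □

## 4. Random Problems

We now assume (H1) and (H2). We use the inequalities of Hoeffding, McDiarmid, and Bernstein [19], and three facts about log-concavity [20]:

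- Linear combinations of independent log-concave variables are log-concave.
- The distribution function of a log-concave variable is log-concave.
- A log-concave density with standard deviation $\varsigma$ is at most $1/\varsigma$.

In particular, a symmetric log-concave variable $\xi$ with standard deviation $\varsigma$ satisfies

$$
\Pr(|\xi|\le a\varsigma)\le2a\quad(a>0),\qquad \Pr(\xi\ge\varsigma/4)\ge1/4.\tag{9}
$$

### 4.1. Uniform Estimates

Write $\bar F=\mathbb EF$ and $N=F-\bar F$.

**Lemma 2.** *For $u\in S$,*

$$
0\le\partial_j\bar F(u)\le2\kappa^{-3}pu_j,\qquad p\le\bar F(u)\le p+\kappa^{-3}p\|u\|^2.\tag{10}
$$

*Let $L\ge\max\{1,\ln(n+1)\}$. With probability at least $1-3e^{-3L}$, the function $N$ and all its partial derivatives of order at most three are bounded in absolute value on $S$ by $M=C_1\sqrt{pL}$, where $C_1\ge1$ is a constant.*

*Proof.* Since $\alpha_1$ is centered and independent of $\gamma_1$, we have $\bar F=p\,\mathbb Et_1$. Thus $\partial_j\bar F=-p\,\mathbb E[\gamma_{1j}t_1(u)^2]$. This vanishes when $u_j=0$, and its derivative in $u_j$ is $2p\,\mathbb E[\gamma_{1j}^2t_1(u)^3]\in[0,2\kappa^{-3}p]$. This proves the first part of (10). Integrating from $0$ to $u$ proves the second.

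For $\|u\|_1<1$,

$$
F(u)=p+\sum_{d\ge1}(-1)^{d-1}\sum_{j_1,\dots,j_d}T_{j_1\dots j_d}u_{j_1}\cdots u_{j_d},\qquad T_{j_1\dots j_d}=\sum_i(\alpha_{ij_1}-\gamma_{ij_1})\gamma_{ij_2}\cdots\gamma_{ij_d}.
$$

By Hoeffding's inequality, a coefficient of degree $d$ differs from its mean by more than $\sqrt{32pdL}$ with probability at most $2e^{-4dL}$. There are at most $e^{dL}$ such coefficients. So, with the stated probability, none of these deviations occurs for any $d$. Every derivative of $N$ of order at most three is then bounded on $S$ by

$$
\sum_{d\ge1}d^3\theta^{\max\{d-3,0\}}\sqrt{32pdL}\le C_1\sqrt{pL}.\qquad\square
$$

**Lemma 3.** *Let $L\ge\max\{1,\ln(n+1)\}$. With probability at least $1-e^{-3L}$, we have $\nu_k\le C\sqrt{pkL}$ for all integers $1\le k\le p/L$.*

*Proof.* Fix a member $E$ of $\mathcal E$ and unit vectors $a,b$. Then $a^TEb$ is a sum of $p$ independent centered variables. For the mixed matrices, they are centered because the weights depend only on $\gamma_i$. Up to centering, each is a bounded weight times a product of two subgaussian variables, so its subexponential norm is at most $C$.

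Since $kL\le p$, Bernstein's inequality gives

$$
\Pr\big(|a^TEb|>K\sqrt{pkL}\big)\le2e^{-KkL/C}\qquad(K\ge1).
$$

The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form over two $1/4$-nets, each with at most $9^k$ points. The number of choices of $E$, of the rows and columns, and of the net points is at most

$$
\big(2+(n+1)^{2s_0}\big)(n+1)^{2k}9^{2k}\le e^{CkL}.
$$

Take $K$ large and sum over $k$. □

### 4.2. Few Reduced Costs Are Small

The next lemma rests on a comparison. A reduced cost that is likely to be near zero is comparably likely to be negative, and dual feasibility excludes negative reduced costs. The difficulty is that $u$ and $\mu$ depend on all the data. We remove this dependence by sampling both.

**Lemma 4.** *Let $L\ge\ln((n+1)(m+1))$ and $p\ge\max\{C,L^6\}$. Put $w=\sqrt{p/L}$ and fix $q\ge1$. Outside the exceptional event of Lemma 2 and a further event of probability at most $2e^{-3L}$, every $u\in U$ and every optimal multiplier $\mu$ of $(\mathrm{LP}_u)$ satisfy*

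$$
\#\{j:\rho_j\le qw\}\le Ce^{Cq}\big(\sqrt{pL}+L^4\big).\tag{11}
$$

*Proof.* **Sampling the primal and dual points.** Fix data for which the bounds of Lemma 2 hold, and fix $(u,\mu)$. By (10), $\partial_jF(u)\ge-M$. Therefore

$$
\mathbf 1^T\mu=-\min_{v\in U}\nabla F(u)^Tv\le M.
$$

Put $s=\lceil C_2L^3\rceil$, with $C_2\ge3$ large. Let $\hat u$ be an $s$-sample of $u$. Sample $\hat\mu$ from $\mu$ in the same way, with $M$ in place of $\theta$. The pair $(\hat u,\hat\mu)$ lies in a grid that is independent of the ratios and has at most $e^{sL}$ points.

Replace the $s$ summands of $\hat u$ by their means, one at a time. In each replacement the first-order change of $\partial_jN$ has mean zero, and the remainder is at most $2M/s^2$. Hence

$$
|\mathbb E\,\partial_jN(\hat u)-\partial_jN(u)|\le2M/s\le w/2.
$$

Changing one summand changes $\partial_jN(\hat u)$ by at most $2M/s$. Since $M/w=C_1L$, McDiarmid's inequality gives

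$$
\Pr\big(|\partial_jN(\hat u)-\partial_jN(u)|>w\big)\le2e^{-sw^2/(8M^2)}<\frac1{2n}.
$$

The entries of $B$ are bounded by $2R+1$. So, for large $C_2$, Hoeffding's inequality also bounds the probability of $|(B^T\hat\mu-B^T\mu)_j|>w$ by less than $1/(2n)$. Thus some grid pair satisfies all $2n$ approximations within $w$.

For $j\notin\operatorname{supp}\hat u$, put

$$
V_j=\partial_jF(\hat u)+(B^T\hat\mu)_j.
$$

By (10), $\partial_j\bar F(\hat u)=0$ for these indices. Consequently,

$$
|\rho_j-\partial_j\bar F(u)-V_j|\le2w.\tag{12}
$$

Let $n_+$ count these indices with $V_j\le(q+2)w$, and let $n_-$ count those with $V_j\le-3w$.

If $\rho_j\le qw$, then (10) and (12) give $V_j\le(q+2)w$. If $V_j\le-3w$, then $\rho_j\ge0$ forces $\partial_j\bar F(u)\ge w$, so $u_j\ge\kappa^3w/(2p)$. As $\mathbf 1^Tu\le1$, we conclude that

$$
\#\{j:\rho_j\le qw\}\le s+n_+,\qquad n_-\le2\kappa^{-3}\sqrt{pL}.\tag{13}
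$$

**Comparing the two tails.** Now fix a grid pair and let the data be random. Condition on the columns of $Y$ and $Z$ in $\operatorname{supp}\hat u$. This fixes all $t_i(\hat u)$ and $r_i(\hat u)$. For the remaining indices $j$, the variables

$$
\partial_jF(\hat u)=\sum_it_i(\hat u)\big(\alpha_{ij}-r_i(\hat u)\gamma_{ij}\big)
$$

are independent, identically distributed, symmetric, and log-concave. Let $\Phi$ be their distribution function. Hoeffding's inequality gives $\Phi(-x_0)\le e^{-L}$ for $x_0=C\sqrt{pL}$.

For a lower bound, split the rows into $b=\lceil C_3L\rceil\le p$ groups, each of size at least $p/(2b)$. Since $t_i\ge1/2$, (9) shows that each group sum is at most $-(\sigma/8)\sqrt{p/(2b)}$ with probability at least $1/4$. For large $C_3$, it follows that $\Phi(-2x_0)\ge4^{-b}$.

The function $\ln\Phi$ is concave. Its slope on $[-x_0,\infty)$ is therefore at most $b\ln4/x_0\le C/w$. For every real $x$, this gives

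$$
\Phi(x+(q+5)w)\le K\,\Phi(\max\{x,-x_0\})\le K\big(\Phi(x)+e^{-L}\big),\qquad K=e^{Cq}.
$$

Apply this with $x=-3w-(B^T\hat\mu)_j$ and sum over $j$. In conditional expectation,

$$
\mathbb En_+\le K(\mathbb En_-+1).
$$

**Taking the union bound.** Each of $n_+$ and $n_-$ is a sum of independent indicators. Thus $\mathbb Ee^{n_+}\le e^{2\mathbb En_+}$ and $\mathbb Ee^{-n_-}\le e^{-\mathbb En_-/2}$. Except with probability $2e^{-2sL}$, Markov's inequality gives

$$
n_+\le2\mathbb En_++2sL,\qquad \mathbb En_-\le2n_-+4sL.
$$

Hence $n_+\le CK(n_-+sL)$. This holds for all grid pairs at once, except with probability $2e^{-sL}\le2e^{-3L}$. Combining it with (13) proves (11). □

### 4.3. The Main Result

**Theorem 4.** *Assume (H1) and (H2). There are constants $p_0$ and $C_4$ with the following property. Let*

$$
L\ge\ln((n+1)(m+1)),\qquad p\ge\max\{p_0,L^6\},\qquad k=\big\lceil(C_4L/\ln p)^2\big\rceil.
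$$

*With probability at least $1-e^{-L}$, the following statements hold.*

*(i) Problem (LFP) has exactly one KKT point, which is its global minimizer.*

*(ii) For every $\varepsilon\in(0,1)$, Steps 0–2 find an $\varepsilon$-optimal solution by solving $O(\ln(2p/\varepsilon))$ linear and convex quadratic programs.*

*(iii) Step 3 certifies this solution in $p^{O(1)}(n+1)^{O(1+(L/\ln p)^2)}$ operations.*

*Proof.* By Theorem 3, it suffices to show that the test always accepts. For large $p_0$ we have $kL\le CL^3\le C\sqrt p\le p$. Lemma 3 therefore gives $\nu\le C\sqrt{pkL}$. With $w=\sqrt{p/L}$,

$$
8\omega\le C\big(\sqrt{pL/k}+L\big)\le C\big(L/\sqrt k+1\big)w\le qw,\qquad q=C\Big(1+\frac{\ln p}{C_4}\Big).
$$

The constant in $q$ does not depend on $C_4$. Choose $C_4$ so large that the factor $e^{Cq}$ in (11) is at most $Cp^{1/12}$. Since $L\le p^{1/6}$, Lemma 4 gives

$$
|J|\le Cp^{1/12}\big(p^{7/12}+p^{2/3}\big)\le Cp^{3/4}
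$$

for every $(u,\mu)$. Thus $|J|L\le Cp^{11/12}\le p$. Applying Lemma 3 again, now with $|J|$ in place of $k$, gives $\beta\le C\sqrt{p|J|L}$.

The left side of (4) is therefore at most

$$
C\sqrt{p|J|L}+C\sqrt{pkL}\le Cp^{23/24}.
$$

This is less than $\lambda/8=\kappa\sigma^2p/128$ when $p_0$ is large. The total failure probability is at most $6e^{-3L}\le e^{-L}$. □

Statements (i) and (ii) do not involve $k$. Taking $L=p^{1/6}$ shows that, under the same assumptions, they fail with probability at most $\exp(-p^{1/6})$.

### 4.4. Lower Bounds for Output-Space Branch-and-Bound

The *output* of $x$ is the vector of pairs $(1+c_i^Tx,\,1+e_i^Tx)$, $i=1,\dots,p$. Consider boxes $H=\prod_iH_i$, where each $H_i\subset(0,\infty)^2$ is a closed rectangle with sides parallel to the axes.

A *rectangular certificate* is a finite family of such boxes covering all feasible outputs, in which each box has convex functions $\varphi_i$ such that:

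- $\varphi_i(y,z)\le y/z$ on $H_i$;
- $\sum_i\varphi_i\ge f^*-\varepsilon$ at every feasible output in $H$.

The leaves of the algorithm of [3] form such a certificate. The definition allows any rule for splitting rectangles and any termwise convex relaxation, including convex envelopes. It does not cover relaxations that couple different ratios.

**Theorem 5.** *Assume (H1) and (H2). Let $n\ge2$, $C_5\ln n\le p\le n$, and $\varepsilon\le1$, where $C_5$ is a large constant. With probability at least $1-1/n$, the following statements hold.*

*(i) Every rectangular certificate has at least $\exp(\sqrt{p\ln n}/C)$ boxes.*

*(ii) If $p\le\sqrt n$, every rectangular certificate whose numerator intervals contain the full ranges of the numerators on $X$, as in [3], has at least $\exp(p/C)$ boxes.*

*Proof.* Apply Lemma 2 with $L=\ln(n+1)$. On its event,

$$
f^*-\varepsilon\ge p-2M,\qquad F(u)\le p+M+Cp\|u\|^2.\tag{14}
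$$

We construct many feasible points, only a bounded number of which can share a box.

For a $k$-set $I\subseteq\{1,\dots,n\}$, let $x^I$ equal $1/(2Rk)$ on $I$ and zero elsewhere. By (H1), both $x^I$ and $2x^I$ are feasible. The image $u^I$ equals $\theta_0/k$ on $I$, where $\theta_0=1/(4R+1)$.

On the hyperplane $\mathbf 1^Tx=1/(2R)$, the map $x\mapsto u$ is linear. There, feasible outputs are a fixed multiple of the pairs

$$
(y_i,z_i)=(1+\alpha_i^Tu,\,1+\gamma_i^Tu)\in[4/5,6/5]^2.
$$

We divide all boxes by this multiple. Suppose $H_i$ contains the points $(y_i\pm\delta_y,z_i\pm\delta_z)$, where $0<\delta_z\le\delta_y/4$. Averaging over the two corners with equal signs gives

$$
\varphi_i(y_i,z_i)\le\frac{y_i}{z_i}+\frac{\delta_z(\delta_zy_i/z_i-\delta_y)}{z_i^2-\delta_z^2}\le\frac{y_i}{z_i}-\frac{\delta_y\delta_z}4.\tag{15}
$$

Fix $\zeta\in(0,1)$, and let $k\le\sqrt n$. A random $k$-set meets a given one in more than $\zeta k$ elements with probability at most $2^kn^{-\zeta k/2}$. For large $n$ this is at most $n^{-\zeta k/4}$. Greedy selection therefore gives a family $\mathcal I$ of $\lceil n^{\zeta k/4}\rceil$ sets with pairwise intersections of size at most $\zeta k$. Put $\delta=\sigma\theta_0/(16\sqrt k)$.

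(i) Let $b$ be a large constant and take $\zeta=1/b$. Fix distinct $I_1,\dots,I_b\in\mathcal I$, and let $\bar u$ be the average of their points. Then $\|\bar u\|^2\le2/(bk)$. Call row $i$ *good* if

$$
\alpha_i^T(u^{I_1}-\bar u)\ge\delta,\qquad \alpha_i^T(u^{I_2}-\bar u)\le-\delta,
$$

and the same inequalities hold for $\gamma_i$.

Consider the contribution of $I_1\setminus I_2$ to $\alpha_i^Tu^{I_1}$ and that of $I_2\setminus I_1$ to $\alpha_i^Tu^{I_2}$. They are independent. By (9), with probability at least $1/16$, the first is at least $2\delta$ and the second is at most $-2\delta$.

The remainder is the same in both inequalities and has variance at most $C/(bk)$. For large $b$, Chebyshev's inequality shows that it exceeds $\delta$ in absolute value with probability at most $1/32$. The same argument applies independently to $\gamma_i$, so a row is good with probability at least $2^{-10}$. Except with probability $e^{-p/C}$, at least $2^{-11}p$ rows are good.

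Suppose one box contains the outputs of all $b$ points. It then contains the output of $\bar u$. At this output, apply (15) in each good row with $\delta_y=\delta$ and $\delta_z=\delta/4$. By (14), for large $b$,

$$
\sum_i\varphi_i\le p+M+\frac{Cp}{bk}-2^{-15}p\delta^2\le p+M-\frac{a_1p}k,
$$

where $a_1\in(0,1)$ is a constant. Choose $k=\lfloor a_1p/(4M)\rfloor$. This is of order $\sqrt{p/\ln n}$ and lies in $[1,\sqrt n]$. The right side is then at most $p-3M$, contradicting (14) and the definition of a certificate.

There are at most $2^bn^{k/4}\le\exp(C\sqrt{p\ln n})$ choices of $b$ sets. For large $C_5$, the conclusion therefore holds for all choices at once, except with probability $e^{-p/C}$. Every certificate then has at least $|\mathcal I|/b$ boxes, which proves (i).

(ii) Take $\zeta=1/2$ and $k=\lfloor a_2p/\ln n\rfloor$, with $a_2>0$ a small constant. Fix three sets in $\mathcal I$. By (9), their three values of $z_i$ are pairwise at least $\delta$ apart with probability at least $5/8$.

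Call row $i$ *good* if this happens and the point $u^I$ with the middle value has $\alpha_i^Tu^I\ge0$. A row is good with probability at least $1/4$. Except with probability $e^{-p/32}$, at least $p/8$ rows are good. One of the three points, say $u^I$, is then the middle point in at least $p/24$ good rows.

Suppose one box contains all three outputs. Its numerator intervals contain the values at $0$ and at $2x^I$. In each of those $p/24$ rows, the scaled numerator interval thus contains $y_i\pm\theta_0$, and the denominator interval contains $z_i\pm\delta$. By (14) and (15), at the output of $u^I$,

$$
\sum_i\varphi_i\le p+M+\frac{Cp}k-\frac{\theta_0p\delta}{96}\le p-3M,
$$

provided $a_2$ is small and then $C_5$ is large. This is again a contradiction.

For such constants there are at most $e^{p/64}$ triples. So, except with probability $e^{-p/64}$, every certificate in (ii) has at least $|\mathcal I|/2\ge\exp(p/C)$ boxes. For large $C_5$, all failure probabilities sum to at most $1/n$. □

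### 4.5. The Standard Test Problem

In Problem 6 of [3], the coefficients of the ratios and constraints are drawn from $[0,10]$, which we take to mean independently and uniformly. All constant terms and right-hand sides equal $10$. Dividing by $10$ gives (LFP).

**Corollary 1.** *Fix $a\in(0,1]$ and $a'\ge1$. For this test problem, let $n^a\le p\le n$ and $16\ln n\le m\le n^{a'}$. For large $n$, with probability at least $1-3/n$, the following hold for every $\varepsilon\in(0,1)$.*

*(i) A certified $\varepsilon$-optimal solution is obtained from $O(\ln(2p/\varepsilon))$ linear and convex quadratic programs and one test. The running time of the test is polynomial in $n$, with degree depending on $a$ and $a'$.*

*(ii) Every rectangular certificate has at least $\exp(\sqrt{p\ln n}/C)$ boxes.*

*Proof.* By Hoeffding's inequality, all column averages of $A$ are at least $1/4$, except with probability $ne^{-m/8}\le1/n$. Averaging the constraints then gives (H1) with $R=4$. Condition on $A$. Apply Theorem 4 with $L=\ln((n+1)(m+1))$, and apply Theorem 5. □

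## 5. Concluding Remarks

Under (H1) and (H2), once $p$ exceeds a polylogarithmic threshold, a random sum of linear ratios has a single KKT point with high probability. When $p$ is at least a fixed power of $mn$, its global optimality can also be proved in polynomial time. For $p\le n$ in this range, termwise rectangular branch-and-bound needs superpolynomially many nodes. Large node counts on this test family are therefore not evidence that its problems are intrinsically hard.

The results concern minimization with equal constant terms, and they say nothing quantitative about the range $p\le6$ tested in [3]. We have not optimized the exponent in the condition $p\ge L^6$. It remains open whether the threshold can be lowered to $O(L)$, and whether polynomial-time certification is possible when $p$ is only polylogarithmic.
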